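# Two repair rates can make the linear-quadratic fractionation problem NP-hard, even with one organ-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saberian, Ghate and Kim solved the linear-quadratic fractionation problem by a two-variable linear program, assuming complete repair between sessions. We determine how far this tractability extends when repair is incomplete, the session times are arbitrary but prescribed, and the organs-at-risk share one repair rate. The problem is NP-hard if the tumor repairs faster than the organs and its α/β ratio exceeds the effective α/β ratio of some organ. This holds for every fixed rational choice of such tissue parameters, and one organ suffices. For every other fixed rational choice, the problem is solvable in polynomial time. The hardness is weak: our instances use finely specified irregular session times, and a fully polynomial approximation scheme exists.

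**Keywords:** Nonconvex quadratically constrained quadratic programs; incomplete repair; computational complexity.

## 1 Background and motivation

A fractionation schedule assigns doses $d=(d_1,\ldots,d_N)$ to $N$ radiotherapy sessions. In the linear-quadratic (LQ) model, its effect on the tumor is $\alpha_0\sum_t d_t+\beta_0\sum_t d_t^2$. Organ-at-risk (OAR) $m$ receives the proportion $s_m$ of each dose, responds with parameters $\alpha_m,\beta_m$, and tolerates a given total effect. Saberian, Ghate and Kim [11] showed that maximizing the tumor effect within these tolerances reduces to a linear program (LP) in $\sum_t d_t$ and $\sum_t d_t^2$.

Their formulation assumes that sublethal damage disappears before the next session. The incomplete-repair model of Thames [12] drops this assumption. For session times $\tau_1<\cdots<\tau_N$ and a tissue with repair rate $\mu$, it replaces $\sum_t d_t^2$ by
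$$d^\top K_\mu d,\qquad (K_\mu)_{st}=e^{-\mu|\tau_s-\tau_t|}.$$

We allow one repair rate for the tumor and one for the OAR. Choose the unit of time so that these rates are $r$ and $1$, and take $\alpha_0/\beta_0$ as the unit of dose. With $x=\mathbf 1^\top d$, the problem becomes
$$
\begin{aligned}
\text{(REPFRAC)}\quad \max_{d\ge0}\ \ &F(d)=x+d^\top K_r d,\\
\text{subject to }\ &a_mx+d^\top K_1d\le B_m,\quad m=1,\ldots,M.
\end{aligned}
$$
Here $B_m>0$ is the rescaled tolerance of OAR $m$, and
$$a_m=\frac{(\alpha_m/\beta_m)/s_m}{\alpha_0/\beta_0}$$
is its effective α/β ratio divided by that of the tumor.

Under complete repair, exact solutions are also known with repopulation [5] and with dose bounds [6], in both cases for one OAR. Less is known under incomplete repair. Wein, Cohen and Wu [13] optimized a richer model numerically, and Yang and Xing [14] used simulated annealing. Bertuzzi et al. [3] identified the possible structures of optimal solutions for a single week with two normal tissues. The discussion in [11] predicts that a model with repair, redistribution and reoxygenation would require heuristics. We know of no earlier hardness proof for (REPFRAC), and of no polynomial-time algorithm for a slowly repairing tumor. We show that repair alone can cause hardness, and we find all parameters of (REPFRAC) for which it does, assuming P ≠ NP.

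## 2 Results

Fix positive rational numbers $r,a_1,\ldots,a_M$. An instance consists of rational session times and tolerances. Optimal doses can be irrational, so *solving* an instance means returning, for a given integer $k$, a feasible schedule whose value is within $2^{-k}$ of the optimum. *Polynomial time* means polynomial in $k$ and in the length of the instance.

Let $\Delta_t=\tau_{t+1}-\tau_t$, with $\Delta_0=\Delta_N=\infty$. The matrix $K_\mu$ is positive definite. Its inverse is the well-known tridiagonal matrix determined by
$$
(K_\mu^{-1})_{t,t+1}=-\frac1{2\sinh\mu\Delta_t},\qquad
(K_\mu^{-1}\mathbf 1)_t=\frac12\Big(\tanh\frac{\mu\Delta_{t-1}}2+\tanh\frac{\mu\Delta_t}2\Big).\tag{1}
$$
Put
$$\nu=\mathbf 1^\top K_1^{-1}\mathbf 1=1+\sum_{t=1}^{N-1}\tanh(\Delta_t/2).$$
This effective number of sessions is the magnitude of the set of session times, in the sense of [9]. Let $\gamma^*$ be the largest $\gamma$ with $a_m\gamma+\gamma^2\le B_m$ for all $m$. Let $c^*$ be the largest $c$ with $\nu(a_mc+c^2)\le B_m$ for all $m$. A *run* of a schedule is a maximal set of consecutive sessions with positive doses.

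**Theorem 1.** *Exactly one of the following cases applies.*

1. *$r=1$. Then (REPFRAC) reduces to the LP*
$$\max\{x+y:\ a_mx+y\le B_m\ \text{for all } m,\ \ c^*x\le y\le\gamma^*x,\ \ x\ge0\}.$$
2. *$r>1$ and every $a_m\ge1$. Then a single dose $\gamma^*$ is optimal.*
3. *$r<1$. Then every optimal schedule has at most two runs.*
4. *$r>1$ and some $a_m<1$. Then solving (REPFRAC) is NP-hard. For every fixed $\Delta_{\min}$, this remains true when all sessions are at least $\Delta_{\min}$ apart, all constraints but one are redundant, and the remaining tolerance is $O(N)$.*

*In cases 1–3, (REPFRAC) is solvable in polynomial time.*

The constant in $O(N)$ depends on the tissue parameters and on $\Delta_{\min}$. Cases 1 and 2 are simple adaptations of [11]; the contribution lies in cases 3 and 4. We first dispose of rounding errors.

**Lemma 1.** *Consider two problems of the form (REPFRAC), allowing arbitrary matrices with entries in $[0,1]$. Suppose that corresponding entries and tolerances differ by at most $\zeta$. Let $X$ bound $B_1/a_1$ in both problems, let $\underline B$ be the smallest tolerance in either, and put $\xi=\zeta(1+X^2)/\underline B$. If $d$ is feasible for one problem, then $d/(1+\xi)$ is feasible for the other, and the objective value drops by at most $\zeta X^2+2\xi(X+X^2)$.*

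*Proof.* Since $x\le X$, each quadratic term changes by at most $\zeta X^2$. Thus $d$ exceeds the new tolerances by a factor of at most $1+\xi$. Division by $1+\xi$ restores feasibility. It multiplies the objective value, which is at most $X+X^2$, by at least $1-2\xi$. □

Polynomially many bits of the data therefore suffice. In particular, let $k_0$ be the denominator of $r$, and replace each $e^{-\Delta_t/k_0}$ by a close rational number in $(0,1)$. The resulting matrices are rational and still come from real session times. Our algorithms begin with this step.

*Proof of Theorem 1, cases 1 and 2.* Write $y=d^\top K_1d$. Nonnegativity and the Cauchy–Schwarz inequality give $x^2/\nu\le y\le x^2$. A single dose attains the upper bound. The schedule $xK_1^{-1}\mathbf 1/\nu$, which is positive by (1), attains the lower bound. Every intermediate value is attained on the segment joining these schedules, at a point found from a quadratic equation.

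For $r=1$ we may thus maximize $x+y$ subject to the tolerances and $x^2/\nu\le y\le x^2$. In this problem and in the LP, both coordinates can be increased unless a tolerance is tight. Hence all optima lie on the decreasing curve $y=\min_m(B_m-a_mx)$. Both $y/x^2$ and $y/x$ strictly decrease along its positive part. Both problems therefore select the same arc, from $(\gamma^*,\gamma^{*2})$ to $(\nu c^*,\nu c^{*2})$.

In case 2, $F(d)\le x+y$. If $x\le\gamma^*$, this is at most $\gamma^*+\gamma^{*2}$. Otherwise choose $m$ with $a_m\gamma^*+\gamma^{*2}=B_m$. Then $F(d)\le B_m-(a_m-1)x\le\gamma^*+\gamma^{*2}$. □

For case 3, we show that each run contributes a positive eigenvalue to the Hessian of the Lagrangian, while optimality allows only two. The count follows the pattern of Courant's nodal domain argument. The conversion of exponential kernels into differential equations is familiar from swarm equilibria [2].

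*Proof of Theorem 1, case 3.* Let $d$ be optimal, and let $S$ be the set of times at which its dose is positive. We may assume $|S|\ge3$. Throughout this proof, vectors, matrices and the gaps $\Delta_t$ refer to $S$ alone.

Slater's condition holds, so there are Karush–Kuhn–Tucker multipliers $\lambda_m\ge0$. Put $\lambda=\sum_m\lambda_m$ and $c=(\sum_m\lambda_ma_m-1)/2$. Define, on the real line,
$$u_\mu(\tau)=\sum_t d_te^{-\mu|\tau-\tau_t|},\qquad G=u_r-\lambda u_1-c.$$
The optimality conditions say that $G=0$ on $S$ and $G\le0$ at every unused session. In particular, $H=K_r-\lambda K_1$ satisfies $Hd=c\mathbf 1$.

**Step 1: $H$ has at most two positive eigenvalues, and $\lambda>r$.**

We first show that $\mathbf 1$ and $K_1d$ are linearly independent. Otherwise $K_1d=p\mathbf 1$ and $K_rd=p'\mathbf 1$, where $p'>p>0$ because $r<1$. Let
$$f(L)=p\tanh(L/2)-p'\tanh(rL/2).$$
By (1), the first two rows of $pK_1^{-1}\mathbf 1=p'K_r^{-1}\mathbf 1$ give $f(\Delta_2)=-f(\Delta_1)=p-p'$. But $\Delta_2$ is finite, so $f(\Delta_2)>(p-p')\tanh(\Delta_2/2)>p-p'$, a contradiction.

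Now $d$ locally maximizes $d^\top K_rd$ among vectors on $S$ with the same values of $\mathbf 1^\top d$ and $d^\top K_1d$. These two constraints have independent gradients. The second-order necessary condition makes $H$ negative semidefinite on a subspace of codimension two.

If $\lambda\le r$, the function $e^{-r|\tau|}-\lambda e^{-|\tau|}$ has the positive Fourier transform $2r/(r^2+\omega^2)-2\lambda/(1+\omega^2)$. Then $H$ is positive definite, which is impossible when $|S|\ge3$.

**Step 2: a tridiagonal reformulation.**

Let $T=\lambda K_r^{-1}-K_1^{-1}$. Simultaneous diagonalization of $K_r$ and $K_1$ shows that $T$ has as many negative eigenvalues as $H$ has positive ones. Put
$$\ell=\frac{r^2c}{\lambda(1-r^2)},\qquad w=u_1-\ell.$$
Outside $S$ we have
$$G''-r^2G=-\lambda(1-r^2)w.\tag{2}$$
This gives a maximum principle: if $w>0$ on a bounded open interval disjoint from $S$, and $G\ge0$ at its ends, then $G>0$ inside. Indeed, a nonpositive interior minimum would have $G''<0$.

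Call a gap between consecutive points of $S$ a *break* if it contains an unused session. If there is no break, there is only one run. So assume that a break exists. The maximum principle then forces $\ell>0$.

The relations $Hd=c\mathbf 1$ and $c+\lambda\ell=\lambda\ell/r^2$ give, on $S$,
$$TK_1d=-cK_r^{-1}\mathbf 1,\qquad Tw=-\frac{\lambda\ell}{r^2}K_r^{-1}\mathbf 1+\ell K_1^{-1}\mathbf 1.\tag{3}$$
By (1), it follows that
$$T_{t,t+1}=-j(\Delta_t),\qquad (Tw)_t=-g(\Delta_{t-1})-g(\Delta_t),\tag{4}$$
where
$$j(L)=\frac12\Big(\frac\lambda{\sinh rL}-\frac1{\sinh L}\Big),\qquad g(L)=\frac\ell2\Big(\frac\lambda{r^2}\tanh\frac{rL}2-\tanh\frac L2\Big).$$
Both functions are positive, because $\lambda>r$, $\sinh rL<r\sinh L$ and $\tanh(rL/2)>r\tanh(L/2)$.

**Step 3: the coupling across a break is weak.**

Translate a break to $[0,L]$, and suppose that $w(0),w(L)>0$. We claim that
$$j(L)\,\big(w(0)+w(L)\big)<g(L).\tag{5}$$
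Define
$$\sigma_\mu(\tau)=\frac{\sinh\mu\tau}{\sinh\mu L},\qquad b_\mu(\tau)=\frac{1-\sigma_\mu(\tau)-\sigma_\mu(L-\tau)}{\mu^2},$$
and put $\chi=\sigma_r-\sigma_1$ and $b=b_r-b_1$. On the break, $u_\mu(\tau)=u_\mu(0)\sigma_\mu(L-\tau)+u_\mu(L)\sigma_\mu(\tau)$. Since $G(0)=G(L)=0$, we obtain
$$G(\tau)/\lambda=w(0)\chi(L-\tau)+w(L)\chi(\tau)-\ell b(\tau).\tag{6}$$

The ratio $\sinh r\tau/\sinh\tau$ decreases, so $\chi>0$ on $(0,L)$. Also, $\sigma_\mu'(0)=\mu/\sinh\mu L$ and $b_\mu'(0)=\tanh(\mu L/2)/\mu$ decrease in $\mu$. Hence $\chi'(0)$, $b'(0)$ and $R=b'(0)/\chi'(0)$ are positive.

Consider $\psi=R\chi-b$. It vanishes at $0$ and $L$, and $\psi'(0)=0$. We also have $\psi''(0)=0$, because $\sigma_\mu''(0)=0$ and $b_\mu''(0)=-1$. The symmetry $b(\tau)=b(L-\tau)$ gives
$$\psi'(L)=R\big(\chi'(L)+\chi'(0)\big)=R\Big(r\coth\frac{rL}2-\coth\frac L2\Big)<0.$$
By Rolle's theorem, a nonzero combination of $1,e^{\pm r\tau},e^{\pm\tau}$ has at most four real zeros, counted with multiplicity. We have found four zeros of $\psi$, so $\psi>0$ on $(0,L)$. Thus both $\chi(\tau)$ and $\chi(L-\tau)$ exceed $b(\tau)/R$.

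At an unused session in the break, $G\le0$. There (6) implies first that $b>0$, and then that
$$w(0)+w(L)<\ell R.\tag{7}$$
Finally, $b_\mu'(0)=R_\mu\sigma_\mu'(0)$, where $R_\mu=(\cosh\mu L-1)/\mu^2$. Since $R_1>R_r$, we have $R<R_r$. Consequently
$$2Rj(L)=b'(0)+\Big(\frac\lambda r-1\Big)R\sigma_r'(0)\le b'(0)+\Big(\frac\lambda r-1\Big)R_r\sigma_r'(0)=\frac{2g(L)}\ell.$$
Together with (7), this proves (5).

**Step 4: every run contains a session with $w>0$.**

Suppose that $w\le0$ at all sessions of a run, and let $\tau$ be one of them. Assume that $G'(\tau+)>0$. By (2), as long as $w$ stays nonpositive to the right of $\tau$ within the next gap,
$$G(\tau+s)\ge G'(\tau+)\sinh(rs)/r>0.\tag{8}$$
If $\tau$ is the last point of $S$, then $w$ decreases beyond $\tau$, and (8) contradicts the boundedness of $G$.

Otherwise let $\tau'$ be the next point of $S$. Since $w$ is convex on $[\tau,\tau']$, it is nonpositive on an initial segment $[\tau,\bar\tau]$ and positive afterwards. By (8) and $G(\tau')=0$, we have $\bar\tau<\tau'$. So $w(\tau')>0$, the point $\tau'$ belongs to another run, and the gap is a break. Yet (8) and the maximum principle on $(\bar\tau,\tau')$ make $G$ positive throughout this gap, a contradiction.

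Hence $G'(\tau+)\le0$, and by symmetry $G'(\tau-)\ge0$. This is impossible, because $G'$ jumps by $2(\lambda-r)d_t>0$ at a session with dose $d_t$.

**Step 5: counting the runs.**

Let $v=\max(w,0)$ on $S$. Take a nonzero vector $\xi$ that is constant on each run, and put $z_t=\xi_tv_t$. By Step 4, $z\ne0$. Expanding gives
$$z^\top Tz=\sum_t\xi_t^2v_t(Tv)_t+\sum_tj(\Delta_t)v_tv_{t+1}(\xi_t-\xi_{t+1})^2.$$
Where $v_t>0$, (4) gives $(Tv)_t\le(Tw)_t=-g(\Delta_{t-1})-g(\Delta_t)$. The second sum involves only breaks with $v_t,v_{t+1}>0$. For such a break,
$$v_tv_{t+1}(\xi_t-\xi_{t+1})^2\le(v_t+v_{t+1})(v_t\xi_t^2+v_{t+1}\xi_{t+1}^2).$$
By (5), we obtain an upper bound on $z^\top Tz$ in which every $v_t\xi_t^2$ has a strictly negative coefficient. So $T$ is negative definite on a space whose dimension is the number of runs. By Steps 1 and 2, there are at most two runs.

**Step 6: the algorithm.**

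Enumerate the $O(N^4)$ sets $S$ with at most two runs. If $|S|\le2$, use the doses as unknowns. Otherwise impose $\lambda>r$, so that the off-diagonal entries in (4) are nonzero. The first $|S|-1$ rows of the first equation in (3) then determine $K_1d$ recursively from its first entry, $\lambda$ and $c$. This expresses $d$ as a rational function of three unknowns. It has degree $O(N)$, coefficients of polynomial length, and the positive denominator $\prod_tj(\Delta_t)$.

For rational $V$, the conditions that $d$ is feasible and $F(d)\ge V$ become polynomial inequalities in at most three unknowns. With a fixed number of unknowns, such a system can be decided, and an algebraic solution produced, in time polynomial in the number, degrees and coefficient lengths of the polynomials [1, Chapter 13]. Bisect on $V$, keep the best $S$, and round the doses down. □

For case 4, we build blocks of five sessions in which three large doses and four smaller ones have the same Lagrangian value. The two options consume different amounts of the OAR tolerance. Using the tolerance exactly then requires solving a partition problem.

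*Proof of Theorem 1, case 4.* Keep one constraint $ax+d^\top K_1d\le B$ with $a<1$. Since $x\le B/a$, large tolerances make the others redundant. For a small $\varepsilon>0$, put
$$\lambda=1+\varepsilon,\qquad \omega=\frac{1-\lambda a}{2\varepsilon}>0,\qquad Q=\frac{\lambda K_1-K_r}\varepsilon.$$
The matrix $Q$ has unit diagonal, and its entries are nonnegative because $r>1$. Substitute $d=\omega z$, and define
$$h(z)=z^\top K_1z+\frac a\omega\mathbf 1^\top z,\qquad \phi(z)=2\,\mathbf 1^\top z-z^\top Qz.$$
The constraint becomes $\omega^2h(z)\le B$, and
$$F(d)=\omega^2\big(\lambda h(z)+\varepsilon\phi(z)\big).\tag{9}$$

**Step 1: an adjustable block.**

For $\pi=(p,q)$ near $\pi^0=(7/8,5/8)$, take five sessions whose gaps satisfy
$$e^{-\Delta_t}=\varepsilon\theta_t,\qquad(\theta_1,\theta_2,\theta_3,\theta_4)=(1/p-1,\ 3,\ 3,\ 1/q-1).$$
As $\varepsilon\to0$, we have
$$Q_{t,t+1}=\lambda\theta_t-\varepsilon^{r-1}\theta_t^r\to\theta_t.$$
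The entries $Q_{st}$ with $|s-t|\ge2$ tend to zero, while $K_1\to I$ and $1/\omega\to0$. These limits are uniform near $\pi^0$, together with their first derivatives in $\pi$.

Let $S^+=\{1,3,5\}$ and $S^-=\{1,2,4,5\}$. The limiting matrix is positive definite on each set. Let $z^\pm$ be the vector supported on $S^\pm$ that satisfies $(Qz^\pm)_t=1$ there. Then
$$z^+\to(1,0,1,0,1),\qquad z^-\to(p,p,0,q,q).$$
It follows that
$$\Theta(\pi)=\big(\phi(z^+)-\phi(z^-),\ h(z^+)-h(z^-)\big)$$
converges in $C^1$ to $\Theta_0(\pi)=(3-2p-2q,\ 3-2p^2-2q^2)$. We have $\Theta_0(\pi^0)=(0,11/16)$, and the Jacobian $J$ of $\Theta_0$ at $\pi^0$ has determinant $-2$.

Choose a closed disc $U\subset(1/2,1)^2$, with center $\pi^0$ and radius $\varrho$, on which $\|I-J^{-1}D\Theta_0\|\le1/4$. Then fix rational $\varepsilon,\eta\in(0,1/2)$ so small that the following hold:

- On $U$, all gaps exceed $\Delta_{\min}+1$, and $Q_{23},Q_{34}>2$.
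- On $U$, the matrix $Q$ is positive definite on $S^\pm$, and $z^\pm$ is positive there.
- On $U$, $\|I-J^{-1}D\Theta\|\le1/2$.
- For every $W\in[11/16,11/16+\eta]$, $\|J^{-1}(\Theta(\pi^0)-(0,W))\|\le\varrho/4$.

These constants depend only on $r$, $a$ and $\Delta_{\min}$. For each such $W$, the map
$$\pi\mapsto\pi-J^{-1}\big(\Theta(\pi)-(0,W)\big)$$
is a contraction with factor $1/2$ from $U$ into the concentric disc of radius $3\varrho/4$. Its fixed point gives a block with
$$\phi(z^+)=\phi(z^-)=:\phi^*,\qquad h(z^+)-h(z^-)=W.\tag{10}$$
For rational $W$, iteration computes $k$ bits of this fixed point in polynomial time.

**Step 2: the block forces a choice.**

We claim that there is a constant $\Gamma\ge1$, independent of $W$, such that every $z\ge0$ satisfies $\phi(z)\le\phi^*$ and, for $0<\delta\le1$,
$$\phi(z)\ge\phi^*-\delta\quad\Longrightarrow\quad\min_\pm|h(z)-h(z^\pm)|\le\Gamma\delta^{1/4}.\tag{11}$$

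Let $\tilde\phi(z)=\phi(z)+2z_3(z_2+z_4)$. This lowers $Q_{23}$ and $Q_{34}$ by one, leaving both greater than one. On the nonnegative orthant, $\phi\le\tilde\phi\le2\,\mathbf 1^\top z-\|z\|^2$. Hence $\tilde\phi$ attains its maximum there, and the vectors in (11) lie in a fixed bounded set.

The function $\tilde\phi$ is strictly convex along any transfer of dose between sessions 2 and 3, or between sessions 3 and 4. A maximizer therefore has $z_2z_3=z_3z_4=0$, so its support lies in $S^+$ or $S^-$. For vectors supported in $S^\pm$,
$$\tilde\phi(z)=\phi(z)=\phi^*-(z-z^\pm)^\top Q(z-z^\pm).\tag{12}$$
Thus $\phi\le\tilde\phi\le\phi^*$ on the whole orthant.

If $\phi(z)\ge\phi^*-\delta$, it follows that $z_3(z_2+z_4)\le\delta/2$. So $z$ is within $\sqrt\delta$ of a nonnegative vector $z'$ supported in $S^+$ or $S^-$. Then $\phi(z')\ge\phi^*-O(\sqrt\delta)$, and (12) puts $z'$ within $O(\delta^{1/4})$ of $z^+$ or $z^-$. All constants are uniform because $U$ is compact. Since $h$ is Lipschitz on bounded sets, (11) follows.

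**Step 3: the reduction.**

The NP-complete problem PARTITION [7] asks whether given positive integers can be assigned signs so that they sum to zero. Let $\Sigma$ be their sum. Append as many zeros as there are integers, call the resulting list $A_1,\ldots,A_n$, and put
$$W_i=\frac{11}{16}+\frac{\eta A_i}\Sigma.$$
For a yes-instance, some signed sum of the $W_i$ vanishes, because the zeros can be used to balance the numbers of plus and minus signs. For a no-instance, every choice of signs gives
$$\Big|\sum_i\pm W_i\Big|\ge\eta/\Sigma.\tag{13}$$
For balanced signs this follows from integrality. For unbalanced signs, the left side is at least $11/8-\eta$, since $n$ is even.

Build a block satisfying (10) for each $W_i$. For now, set all matrix entries between different blocks to zero, so that $h=\sum_ih_i$ and $\phi=\sum_i\phi_i$. Define
$$\bar h=\frac12\sum_i\big(h_i(z_i^+)+h_i(z_i^-)\big),\qquad B=\omega^2\bar h,\qquad V=\omega^2\Big(\lambda\bar h+\varepsilon\sum_i\phi_i^*\Big).$$
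Here $N=5n$ and $B=O(N)$. By (9),
$$\frac{V-F(d)}{\omega^2}=\lambda\big(\bar h-h(z)\big)+\varepsilon\sum_i\big(\phi_i^*-\phi_i(z_i)\big).\tag{14}$$
Every term on the right is nonnegative for a feasible schedule. Choosing $z_i^\pm$ in each block gives $h(z)-\bar h=\frac12\sum_i\pm W_i$. A yes-instance therefore has optimal value $V$.

For a no-instance, put $\delta=(\eta/(8n\Gamma\Sigma))^4$. Suppose that a feasible schedule has value at least $V-\omega^2\varepsilon\delta$. By (14), $0\le\bar h-h(z)\le\delta$, and (11) applies in every block. For some signs we then have
$$\frac12\Big|\sum_i\pm W_i\Big|\le\delta+n\Gamma\delta^{1/4}\le\frac\eta{4\Sigma},$$
contrary to (13). The optimal value is thus below $V-\omega^2\varepsilon\delta$.

It remains to produce a true instance. Place the blocks in sequence, separated by an integer distance $L\ge\Delta_{\min}+1$. The entries set to zero above are now at most $e^{-L}$. Round the session times, $B$ and $V$ to $L$ binary places. By Lemma 1, some $L=O(\log(n\Sigma))$ keeps the changes in the optimal value and in $V$ below $\omega^2\varepsilon\delta/10$. The construction takes polynomial time. Solving the resulting instance with a suitable $k=O(\log(n\Sigma))$ decides PARTITION. □

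**Remark 1.** The reduction uses only one constraint. Hardness therefore persists when the OAR have different repair rates, provided that one of them both repairs more slowly than the tumor and has $a_m<1$.

Case 4 rules out a running time polynomial in the number of accurate digits, unless P = NP. The next result shows that this lower bound cannot be extended to inverse-polynomial relative errors. Its proof is a standard rounded dynamic program in the tradition of Ibarra and Kim [8].

**Proposition 1.** *In all four cases and for $0<\zeta<1/3$, a feasible schedule with at least $1-3\zeta$ times the optimal value can be found in time polynomial in $1/\zeta$ and the length of the instance.*

*Proof.* The optimal value is at least $\gamma^*+\gamma^{*2}$. By Lemma 1, we may therefore assume rational matrices, after decreasing $\zeta$ by a constant factor. Temporarily measure doses in a rational unit between $\gamma^*$ and $2\gamma^*$, so that every feasible dose lies in $[0,1]$.

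Describe a partial schedule by five numbers: its total dose $x$ and, for $\mu\in\{r,1\}$, its quadratic term $y_\mu$ and the unrepaired dose $v_\mu$ at the next session. A further dose $d_t$ updates them by
$$x\leftarrow x+d_t,\qquad y_\mu\leftarrow y_\mu+d_t^2+2d_tv_\mu,\qquad v_\mu\leftarrow e^{-\mu\Delta_t}(v_\mu+d_t).$$
Let $\kappa=\zeta/(36N^2)$. At each session, try all multiples of $\kappa$ in $[0,1]$, and retain one partial schedule from each cube of side $\kappa$ in the state space $[0,N^2]^5$. There are polynomially many cubes.

By induction, after $t$ sessions some retained schedule matches a given optimal one within $2t\kappa$ in $x$ and $v_\mu$, and within $9Nt\kappa$ in $y_\mu$. In the original unit, its final errors are at most $\zeta\gamma^*$ in $x$ and $\zeta\gamma^{*2}$ in $y_\mu$. It exceeds each tolerance by a factor of at most $1+\zeta$ and achieves at least $1-\zeta$ times the optimum. Divide all retained schedules by $1+\zeta$ and return the best feasible one. The bound follows from $(1-\zeta)/(1+\zeta)^2\ge1-3\zeta$. □

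## 3 Discussion

In the original parameters, the hard case is
$$\text{tumor repair rate}>\text{OAR repair rate}\qquad\text{and}\qquad\frac{\alpha_0}{\beta_0}>\min_m\frac{\alpha_m/\beta_m}{s_m}.$$
The second inequality is exactly the failure of the single-dose condition (17) of [11], which for one OAR goes back to Mizuta et al. [10]. For a fast-repairing tumor, that sufficient condition is thus also the boundary of tractability, assuming P ≠ NP. The hard side includes familiar parameters. With α/β ratios of 10 Gy for the tumor and 3 Gy for an OAR, the second inequality holds whenever $s_m>0.3$. Slower repair in late-responding tissue is a feature that optimized protocols have sought to exploit [4].

The asymmetry between fast and slow tumor repair comes from the Lagrangian. Two doses given a time $\tau$ apart incur a penalty proportional to $\lambda e^{-\tau}-e^{-r\tau}$. If $1<\lambda<r$, this penalty first rises and then decays. Nearby sessions exclude each other, while distant groups make almost independent choices. If $r<1$, the penalty is negative at long range. Distant doses then reinforce each other, and the runs merge until at most two remain.

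Our hard instances need irregular, precisely specified session times, and we do not claim that their doses lie in a clinical range. Case 4 makes no statement about equally spaced sessions. The two-run theorem assumes a common repair rate for the OAR. We do not know whether a similar bound holds when the OAR have several different rates, all faster than that of the tumor.
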